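# The Maximum Entropy Relaxation Path of a Random Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed maximum entropy problem asks for the distribution closest in relative entropy to a prior, among those within a given max-norm distance of an observed distribution. As the distance varies, the solution traces a piecewise linear path, which has $O(n^2)$ change points on an alphabet of $n$ symbols. We ask how long this path is when the observed distribution comes from a random sample. For a Poisson sample of mean size $N$, we determine the largest expected number of change points over all priors and all sources. It is of order $N^{3/2}$ for $N\le n$, however large the alphabet. It then stays at $n^{3/2}$ until $N=n^{5/2}$, grows as $n^{2/3}N^{1/3}$, and becomes quadratic at $N=n^4$. The bounds are tight up to constants in the first and last ranges, and up to logarithmic factors in the other two.

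## 1 Introduction

Our subject is the number of linear pieces in the solution path of

$$
\min_{\mathbf p\in\Delta}\ \sum_{j=1}^n p_j\log\frac{p_j}{u_j}
\qquad\text{s.t.}\qquad \|\mathbf p-\mathbf q\|_\infty\le 1/\nu . \tag{1}
$$

Here $\Delta$ is the probability simplex, $\mathbf u\in\Delta$ is a positive prior and $\mathbf q\in\Delta$ is an observed distribution. The solution is piecewise linear in $1/\nu$. Its number of change points, $\kappa$, governs the cost of tracking the path and of selecting a model along it.

The path was introduced by Dubiner and Singer (2011) and developed by Dubiner, Gavish and Singer (2013). They bound its length by $n^2$ in general, by $n+1$ for a uniform prior, and by $s^2+n$ when $\mathbf q$ has $s$ nonzero entries. They also plot the length against the sample size for Zipf distributions, where it stays below $2n$. We know of no analysis that uses the randomness of the sample, although in applications $\mathbf q$ is nearly always an empirical distribution.

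Related paths have been studied under continuous noise. The paths of support vector machines (Gärtner, Jaggi and Maria, 2012) and of the Lasso (Mairal and Yu, 2012) can be exponentially long. Li and Singer (2018) showed that a Gaussian perturbation makes the Lasso path polynomial with high probability, and Sharma (2026) bounds its expected length. In geometry, Bárány and Steiger (1994) and Leroux and Rademacher (2021) bound the expected number of $k$-sets for distributions that give no mass to lines. Counts, in contrast, lie on a lattice. A constraint takes a prescribed position with substantial probability, and the prior can be adapted to that position.

In this paper the sample is drawn from an arbitrary source $\boldsymbol\pi\in\Delta$. We use Poisson sampling, as is customary for large alphabets. Thus the counts $x_j$ are independent Poisson variables with means $a_j=N\pi_j$, and $\mathbf q=\mathbf x/\sum_jx_j$. An empty sample has $\kappa=0$. For $n\ge2$ and $N\ge1$ put

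$$
\mathcal K(n,N)=\sup_{\mathbf u,\boldsymbol\pi}\mathbb E\,\kappa,
\qquad
\Phi(n,N)=\begin{cases}
N^{3/2}, & N\le n,\\
n^{3/2}, & n\le N\le n^{5/2},\\
n^{2/3}N^{1/3}, & n^{5/2}\le N\le n^4,\\
n^2, & N\ge n^4 .
\end{cases}
$$

We prove that, for an absolute constant $C$,

$$
C^{-1}\,\Phi(n,N)\ \le\ \mathcal K(n,N)\ \le\ C\,\Phi(n,N)\log^8 n , \tag{2}
$$

and that the logarithm is not needed when $N\le n$ or $N\ge n^4$. For sparse samples this replaces the bound $O(N^2+n)$ by the sharp bound $O(N^{3/2})$.

The two middle ranges reflect two effects of the noise. Long paths arise by oscillating across a bundle of many nearly equal constraints. With small counts, the bundle perturbs the equation of the path by about $\sqrt n$, which leaves room for $\sqrt n$ oscillations. With large counts the bundle is almost rigid, and $K$ oscillations cost about $nK^3$ samples.

Sec. 2 reduces the problem to counting the intervals on which a constraint is binding, and Sec. 3 describes their geometry. Sec. 4 shows that sampling noise keeps most constraints away from the path. The upper bounds are proved in Secs. 5 and 6, and the lower bounds in Sec. 7. Sec. 8 discusses fixed sample sizes and tracking. One longer estimate is proved in Appendix A.

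## 2 The Path of a Sample: Basic Properties

### 2.1 Notation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\epsilon$ is a sign. We write $P_j(k)=\mathbb P(x_j=k)$, $|\mathbf x|=\sum_jx_j$ and $n_*=\min(n,N)$. A symbol is *observed* if $x_j\ge1$. The number of observed symbols is $s$, so $\mathbb Es\le n_*$. The event $|\mathbf x|\le4N$ is denoted by $\mathcal E$.

We measure the constraint in counts, replacing $\nu$ by $\nu/|\mathbf x|$. Let $\theta(t)=\max(-1,\min(1,t))$. Dubiner et al. (2013, Sec. 3) show that the solution of (1) is

$$
|\mathbf x|\,p_j=x_j+\frac1\nu\,\theta(\mu u_j-\nu x_j),
\qquad\text{where}\qquad
G(\nu,\mu):=\sum_i\theta(\mu u_i-\nu x_i)=0 .
$$

Every zero $\mu$ gives the same solution, and rescaling $\mathbf u$ only rescales $\mu$. We also use the coordinates $\lambda=1/\nu$ and $c=\mu/\nu$, and we put $H(\lambda,c)=\lambda G$.

At any point with $\lambda>0$, let $I_\epsilon=\{i:\epsilon(cu_i-x_i)\ge\lambda\}$, and let $I_0$ hold the remaining symbols. Then

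$$
H=c\,\mathcal U-\mathcal Q+\lambda\mathcal M,\qquad
\mathcal U=\sum_{I_0}u_i,\quad \mathcal Q=\sum_{I_0}x_i,\quad \mathcal M=|I_+|-|I_-| .
$$

For $c\ge0$, let $\mathcal T=\#\{i:cu_i\ge\lambda\}$, which is at least $|I_+|$. Comparing term by term gives

$$
H\ge\lambda\mathcal T-|\mathbf x|,\qquad G\ge\mathcal T-2s,\qquad \lambda|I_-|\le|\mathbf x| . \tag{3}
$$

Let $\ell^k_{\epsilon j}$ be the line $cu_j=k+\epsilon\lambda$. The *constraint lines* are $\ell_{\epsilon j}=\ell^{x_j}_{\epsilon j}$.

### 2.2 Visits

Call a prior *generic* if its entries are linearly independent over $\mathbb Q$.

**Lemma 1.** *The supremum defining $\mathcal K$ may be taken over generic priors. For such a prior and an integer $k\ge1$, a point of $\ell^k_{\epsilon j}\cap\ell_{-\epsilon i}$ lies on no constraint line of a symbol $i'\notin\{i,j\}$.*

*Proof.* The solution is continuous in $\mathbf u$. Each change point is witnessed by three nearby values of $\lambda$ on which the solution is not affine, and these witnesses survive a small perturbation. Hence $\kappa$ is lower semicontinuous in $\mathbf u$, and Fatou's lemma gives the first claim.

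If the three lines met, the determinant of their coefficients would vanish. It is an integer combination of priors in which $u_{i'}$ has coefficient $\pm(k+x_i)\neq0$. ∎

The prior is generic from here through Sec. 6. Let $h_{\epsilon j}(\lambda)$ be the value of $\epsilon H$ on $\ell_{\epsilon j}$. Since $H$ is nondecreasing in $c$, the solution at $\lambda$ has $j\in I_\epsilon$ exactly when $h_{\epsilon j}(\lambda)\le0$. Between kinks,

$$
h'_{\epsilon j}=\epsilon\mathcal M+\mathcal U/u_j\ \ge\ -|I_{-\epsilon}| . \tag{4}
$$

A *visit* of $j$ to $I_\epsilon$ is a compact component of $\{\lambda>0:h_{\epsilon j}(\lambda)\le0\}$. During a visit we have $\lambda\le|\mathbf x|$, and $c>0$ on $\ell_{\epsilon j}$. Let $V$ be the total number of visits.

A *dip* is either a visit to $I_+$ or the gap between two consecutive visits of a symbol to $I_-$. Along the corresponding line, $G\le0$ on the dip and $G=0$ at its ends.

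**Lemma 2.** *Every dip of $j$ contains a point where its line crosses $\ell_{-i}$, for some observed $i\ne j$. Moreover, $\kappa\le2s+2V\le6s^2$.*

*Proof.* An unobserved symbol never enters $I_-$. Once in $I_+$ it stays there as $\nu$ grows, because $G(\nu,1/u_j)$ is nonincreasing. It therefore has no visits. At most $s$ unobserved symbols enter $I_+$, since only observed symbols give negative terms in $G=0$. The solution is affine in $\lambda$ while the partition is constant, so $\kappa\le2s+2V$.

Along a constraint line, $G=\sum_i\theta(\phi_i)$, where $\phi_i=\mu u_i-\nu x_i$ is affine in $\nu$. A dip must contain a convex kink of this function. At that kink some nonconstant $\phi_i$ equals $-1$, and $i$ is observed because $\mu>0$. Each line thus has at most $s-1$ dips, and $V\le2s^2$. ∎

### 2.3 Two Standard Inequalities

Let $\operatorname{conc}(X,t)=\sup_y\mathbb P(y\le X\le y+t)$. For independent $X_i$, the Kolmogorov–Rogozin inequality (Rogozin, 1961) states that

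$$
\operatorname{conc}\Big(\sum_iX_i,\,t\Big)\lesssim\Big(\sum_i\big(1-\operatorname{conc}(X_i,t)\big)\Big)^{-1/2}. \tag{5}
$$

Below, a *half-plane* may be open, closed or empty. Let $(z_j,w_j)\in\mathbb R^2\times\mathbb R$ be independent, and let $X(D)=\sum_jw_j\mathbf 1\{z_j\in D\}$. Then

$$
\mathbb E\sup_{\text{half-planes }D}|X(D)-\mathbb EX(D)|\lesssim\Big(\sum_j\mathbb Ew_j^2\Big)^{1/2}. \tag{6}
$$

This is the symmetrization and chaining bound for a VC class (van der Vaart and Wellner, 1996, Secs. 2.2, 2.3 and 2.6).

## 3 Geometry of the Visits

Fix $\epsilon$, and call the lines $\ell_{-\epsilon i}$ *opposite*.

**Lemma 3.** *Upward jumps of $h'_{\epsilon j}$ occur only where $\ell_{\epsilon j}$ crosses an opposite line $\ell_{-\epsilon i}$, and such a jump is at most $1+u_i/u_j$. Every visit contains such a crossing at which $|I_\epsilon|\le|I_{-\epsilon}|$.*

*Proof.* With $e_i=\epsilon(cu_i-x_i)$, the $i$-th term of $\epsilon H$ is
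$$-\lambda+(e_i+\lambda)_+-(e_i-\lambda)_+ .$$
Along $\ell_{\epsilon j}$ the slope of $e_i+\lambda$ is $1+u_i/u_j$, which proves the first claim.

At the leftmost minimizer of $h_{\epsilon j}$ on the visit, the left derivative is negative and the right derivative is nonnegative. The point is therefore a crossing. By (4), $\epsilon\mathcal M<0$ just to its left. By Lemma 1, the partition at the point is the same as just to its left. ∎

We call this crossing the *turning point* of the visit.

For $1\le r\le n$, let the *level* $\Gamma_r$ be the curve on which $\epsilon c$ is the $r$-th largest of the numbers $(\epsilon x_i-\lambda)/u_i$. A point on exactly one opposite line lies on exactly one level, namely $r=|I_{-\epsilon}|$. As $\lambda$ grows, $\epsilon c$ decreases along a level and increases along $\ell^k_{\epsilon j}$, so the two meet at most once.

Although $H$ can oscillate along a constraint line, it is monotone on the relevant part of a level.

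**Lemma 4.** *For any $\lambda_0>0$ and $\beta\in\mathbb R$, the points of $\Gamma_r$ with*
$$\lambda\ge\lambda_0,\qquad |I_\epsilon|\le r,\qquad \epsilon H\le\beta$$
*form a terminal arc of $\Gamma_r$, possibly empty. There is a half-plane $D_r$ such that $\ell^k_{\epsilon j}$ meets this arc exactly when $(u_j,k)\in D_r$.*

*Proof.* Each $e_i-\lambda$ decreases along $\Gamma_r$, so $|I_\epsilon|$ is nonincreasing. Away from finitely many points,
$$\frac{d(\epsilon H)}{d\lambda}=\epsilon\mathcal M+\mathcal U\,\frac{d(\epsilon c)}{d\lambda}\le|I_\epsilon|-r .$$
Hence the three conditions persist once they all hold. If the arc starts at $(\lambda_1,c_1)$, the line meets it exactly when $\epsilon k+\lambda_1\le\epsilon c_1u_j$. The inequality is strict if the starting point is excluded. ∎

## 4 The Effect of Sampling Noise

### 4.1 Shifting One Count

Fix $\epsilon$ and an integer $d\ge1$. Fix also a deterministic set $\mathcal P$ of pairs $(j,k)$ with $k\ge1$ and $P_j(k+\epsilon d)>0$. Put
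$$
W=\sum_{(j,k)\in\mathcal P}\Big(P_j(k)+\frac{P_j(k)^2}{P_j(k+\epsilon d)}\Big).
$$
Symbols with $a_j=0$ are never observed and are always left out of $\mathcal P$. For $k\ge1$ we have $P_j(k)^2\le2P_j(k-1)P_j(k+1)$. Therefore

$$
W\le\sum_{\mathcal P}\big(P_j(k)+2P_j(k-\epsilon)\big)\le3n\qquad\text{when } d=1. \tag{7}
$$

Let $\mathbf x^{(j)}$ be the sample with $x_j$ replaced by $x_j+\epsilon d$. The next lemma adapts the exchange argument that links stability to generalization (Bousquet and Elisseeff, 2002). We use it much as one bounds the total influence of a monotone Boolean function (O'Donnell, 2014).

**Lemma 5.** *For any map $D$ from samples to half-planes,*
$$
\mathbb E\sum_{j:(j,x_j)\in\mathcal P}\Big(\mathbf 1\{(u_j,x_j)\in D(\mathbf x^{(j)})\}-\mathbf 1\{(u_j,x_j)\in D(\mathbf x)\}\Big)\lesssim\sqrt W .
$$

*Proof.* For a half-plane $D$, sum over the pairs $(j,k)\in\mathcal P$ with $(u_j,k)\in D$ to define
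$$
X_0(D)=\sum\mathbf 1\{x_j=k\},\qquad
X_1(D)=\sum\frac{P_j(k)}{P_j(k+\epsilon d)}\,\mathbf 1\{x_j=k+\epsilon d\}.
$$
By independence, the left side of the lemma equals $\mathbb E[X_1(D(\mathbf x))-X_0(D(\mathbf x))]$. For each fixed $D$, the two sums have the same mean. Apply (6) to both. ∎

Say that $j$ is *close* at $\lambda$ if $(j,x_j)\in\mathcal P$ and $-d/4<h_{\epsilon j}(\lambda)\le0$.

Consider a visit contained in $[d/8,\infty)$ by a symbol with $(j,x_j)\in\mathcal P$. It is *shallow* if $h_{\epsilon j}>-d/4$ throughout, and *deep* otherwise. The *descent* of a deep visit runs from its left end to the first point where $h_{\epsilon j}=-d/4$.

**Lemma 6.**

*(a) For fixed $\lambda\ge d/8$, the expected number of close symbols is $\lesssim\sqrt W$.*

*(b) The expected number of shallow visits, counted on $\mathcal E$, is $\lesssim n_*(1+\sqrt W)$.*

*Proof.* Take a point of $\ell_{\epsilon j}$ with $\lambda\ge d/8$, and pass from $\mathbf x$ to $\mathbf x^{(j)}$. At this point $\epsilon H$ drops by $\min(d,2\lambda)\ge d/4$. The symbol $j$ leaves $I_\epsilon$ and may join $I_{-\epsilon}$, and no other symbol moves.

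(a) Since $H$ is monotone in $c$, there is a half-plane $D(\mathbf x)$ that contains $(u_j,k)$ exactly when $\epsilon H\le-d/4$ on $\ell^k_{\epsilon j}$ at $\lambda$. Every summand in Lemma 5 is then nonnegative, and it equals one for a close symbol.

(b) Let $r_0=\min(n,\lceil40N\rceil)$. Call a crossing of $\ell^k_{\epsilon j}$ with an opposite line *low* if
$$\lambda\ge d/8,\qquad |I_\epsilon|\le|I_{-\epsilon}|\le r_0,\qquad \epsilon H\le-d/4 .$$
By Lemmas 1 and 4, the number of low crossings is $\sum_{r\le r_0}\mathbf 1\{(u_j,k)\in D_r(\mathbf x)\}$.

Take $k=x_j$ and keep the line $\ell^k_{\epsilon j}$ fixed. On $\mathcal E$, the turning point of a shallow visit is not low, but by (3) it has $|I_{-\epsilon}|\le\min(n,8|\mathbf x|+2)\le r_0$. After the shift to $\mathbf x^{(j)}$, these turning points become low and the low crossings stay low. The only possible exception is the single crossing that was on $\Gamma_{r_0}$.

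So on $\mathcal E$ the number of low crossings grows by at least the number of shallow visits of $j$, minus one. Off $\mathcal E$ it falls by at most one. Sum over $j$ and apply Lemma 5 to each $D_r$. ∎

### 4.2 Tolerances Below One Count

Lemma 6 does not cover $\lambda<1/8$. In this range the lattice helps, because each symbol has only one relevant count.

**Lemma 7.** *The expected number of visits contained in $(0,1/8]$, counted on $\mathcal E$, is $\lesssim n_*^{3/2}$.*

*Proof.* It suffices to count the dips in this range. For $\alpha,\beta\in[-1,1]$, consider ordered pairs $(j,i)$ of distinct observed symbols. The lines $\{\phi_j=\alpha\}$ and $\{\phi_i=\beta\}$ in the $(\nu,\mu)$ plane are not parallel, by genericity. Let $Z_{\alpha\beta}$ count the pairs for which they meet at a point with $\lambda\le1/8$ and $|G|\le1$.

By Lemma 2, a dip on $\ell_{\epsilon j}$ on which $G\ge-1$ contributes to $Z_{\epsilon,-1}$. Any other dip contains an interval on which $G$ falls from $0$ to $-1$ as $\nu$ grows, staying between these values. The decreasing terms $\theta(\phi_i)$ lose at least $1$ in total on that interval. They belong to observed symbols, since $\mu$ increases along the line. The number of dips is therefore at most
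$$\sum_\epsilon\Big(Z_{\epsilon,-1}+\int_{-1}^1Z_{\epsilon\beta}\,d\beta\Big).$$

We bound $Z_{\alpha\beta}$ uniformly in $\alpha$ and $\beta$. By symmetry we may count only pairs with $x_i\le x_j$. Condition on $x_j=k\ge1$. This fixes the segment $cu_j=k+\alpha\lambda$, $\lambda\le1/8$, on which the relative variation of $c$ is at most $1/(7k)$.

Call $i\ne j$ a *candidate* if $cu_i=y_i+\beta\lambda$ somewhere on the segment, for an integer $1\le y_i\le k$. Then, on the whole segment,
$$|cu_i-y_i|\le\frac18+\frac{k+1/8}{7k}<\frac12 .$$
So $y_i$ is unique, and $\theta(\phi_i)$ equals $1$ if $x_i<y_i$ and $-1$ if $x_i>y_i$. With $f_i=P_i(y_i)$, at every point of the segment
$$1-\operatorname{conc}(\theta(\phi_i),1)\ge P_i(y_i-1)P_i(y_i+1)\ge f_i^2/2 .$$

Given $x_i=y_i$, the crossing point is fixed. By (5), applied to the other symbols, the probability that $|G|\le1$ there is $\lesssim(\sum_{i'} f_{i'}^2)^{-1/2}$. If there are $m$ candidates, the expected number of pairs for this $j$ is thus
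$$\lesssim\sum f_i\Big/\Big(\sum f_i^2\Big)^{1/2}\le\sqrt m .$$

Every candidate has $cu_i\ge\lambda$. If $m>8N+1$, then on $\mathcal E$ we have $G>1$ along the segment by (3), and there are no pairs. Otherwise $m\lesssim n_*$. Summing over the observed $j$ completes the proof. ∎

## 5 Path Complexity for Small Samples

**Theorem 8.** *For all $n$, $\ \mathcal K(n,N)\lesssim N^{3/2}$.*

*Proof.* Off $\mathcal E$ we have $\kappa\le6|\mathbf x|^2\lesssim(|\mathbf x|-N)^2$, which contributes $O(N)$. At most $2s$ visits contain $\lambda=1/8$. By Lemmas 2 and 7, it remains to count the visits in $[1/8,\infty)$ on $\mathcal E$.

Take $d=1$ and define $\mathcal P_\lambda$ as follows.

- For $\epsilon=+$, it holds the pairs whose symbol has one of the $\lfloor4N/\lambda\rfloor$ largest priors.
- For $\epsilon=-$, it holds the pairs with $k>\lambda$.

A symbol on a visit at $\lambda$ has $(j,x_j)\in\mathcal P_\lambda$. For $\epsilon=+$ this follows from $H\le0$ and (3), and for $\epsilon=-$ it follows from $c>0$. By (7) and Markov's inequality, $W\lesssim N/\lambda$ in both cases. Lemma 6(b), applied to $\mathcal P_{1/8}$, bounds the shallow visits by $O(N^{3/2})$.

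On a descent, (3) and (4) give $-h'_{\epsilon j}\le(4N+1)/\lambda$. The integral of $(4N+1)/\lambda$ over a descent is therefore at least $1/4$. By Lemma 6(a), applied to $\mathcal P_\lambda$, the expected number of deep visits is
$$
\lesssim\int_{1/8}^\infty\frac N\lambda\sqrt{\frac N\lambda}\;d\lambda\lesssim N^{3/2}. \qquad ∎
$$

## 6 Path Complexity for Large Samples

**Setup.** Let $n\le N\le n^4$. By Lemma 2 we may assume that $n$ is large. Put $L=100\log n$.

For a power of two $A$, *class* $A$ consists of the symbols with $A\le1+a_j<2A$. For such a symbol, a count $k$ is *typical* if $|k-a_j|\le L\sqrt A$. Typical counts are at most $2LA$. By Bernstein's inequality, $x_j$ is atypical with probability at most $2e^{-L/4}$.

A *block* consists of a sign $\epsilon$, a class $A$ and a dyadic interval $[\Lambda,2\Lambda]$ with $1/8\le\Lambda\le4N$. There are $O(L^2)$ blocks. In a given block, let $\mathcal P$ hold the typical pairs of class $A$ with $k\ge1$, and set
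$$
d=\max\Big(1,\Big\lfloor\frac{\min(\Lambda,\sqrt A)}{40L}\Big\rfloor\Big)\ \ge\ \frac{\min(\Lambda,\sqrt A)}{80L}.
$$

Suppose that $d\ge2$. Then $\Lambda\ge40d$, and typical counts lie in $[A/2,3A]$. Also $P_j(k+1)/P_j(k)=a_j/(k+1)$ is within $1/(6d)$ of $1$ for $|k-a_j|\le2L\sqrt A$. Hence

$$
P_j(k')\asymp P_j(k)\qquad\text{for typical $k$ and } |k'-k|\le6d. \tag{8}
$$

By (7) or (8), $W\lesssim n$ in every block.

When $d$ is large, the constraint lines are spread over many lattice positions, and Lemma 6(a) can be improved.

**Lemma 9.** *For fixed $\lambda\in[\Lambda,2\Lambda]$, the expected number of close symbols with $x_j+\epsilon\lambda\ge n^{-2}$ is $\lesssim L^3(1+\sqrt n/d)$.*

The proof is in Appendix A. We also need a separate estimate for the end of $\ell_{-j}$, where $c$ approaches zero.

**Lemma 10.** *Let $d\ge2$ and $\rho\le A/4$, and let $j$ be in class $A$. The expected number of visits of $j$ to $I_-$ inside $(x_j-\rho,x_j)$, counted when $x_j$ is typical, is $\lesssim L+(n+\rho)/\sqrt A$.*

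*Proof.* Condition on the other counts. Let $\tilde H$ be $H$ with $j$ held in $I_-$ everywhere, as if $x_j=+\infty$. Let $S_k$ be the set of $\lambda$ at which $\tilde H\ge0$ on $\ell^k_{-j}$. Then $S_{k-1}\subseteq S_k$, and when $x_j=k$ the visits of $j$ are the compact components of $S_k$. We count the pairs $(k,J)$ in which $k$ is typical and $J\subset(k-\rho,k)$ is such a component.

Suppose first that $J$ meets $S_{k-1}$. Let $\lambda$ be the largest point of the intersection, so that $\lambda\ge k/2$. For $\lambda'\in[\lambda,\lambda+\frac12]$ we have $k/\lambda'\ge(k-1)/\lambda$. Thus moving from $\ell^{k-1}_{-j}$ at $\lambda$ to $\ell^k_{-j}$ at $\lambda'$ does not decrease $\mu$ and does not increase $\nu$. It cannot decrease $\tilde H/\lambda$, and so $(\lambda,\lambda+\frac12]\subseteq J\setminus S_{k-1}$. These intervals are disjoint for distinct pairs, and they lie in a range of length $\rho+2L\sqrt A$. There are at most $2\rho+4L\sqrt A$ such pairs.

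To each remaining pair, assign the level of its turning point. The levels are formed by the lines $\ell_{+i}$ with $i\ne j$, and Lemma 4 applies to $\tilde H$ with the same proof. Suppose that $(k,J)$ and $(k',J')$ receive the same level. A line meets a level at most once, so we may assume $k<k'$.

Between the two turning points, the level has $\tilde H\ge0$ by Lemma 4, and it lies below $\ell^{k'}_{-j}$. Hence $J'$ contains this whole range of $\lambda$. The left end of the range belongs to $S_k\subseteq S_{k'-1}$, a contradiction. So there are at most $n$ remaining pairs.

The lemma follows because $P_j(k)\lesssim A^{-1/2}$ for every $k$. ∎

**Theorem 11.** *For $n\le N\le n^4$, $\ \mathcal K(n,N)\lesssim(n^{3/2}+n^{2/3}N^{1/3})\log^8n$.*

*Proof.* Put $T=n^{3/2}+n^{2/3}N^{1/3}$, so that $n^2N\le T^3$. With probability $1-O(1/n)$, the event $\mathcal E$ holds and all counts are typical. Since $\kappa\le6n^2$, we may work on this event.

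Lemma 7 handles the visits below $1/8$. At most $O(nL)$ visits contain an endpoint of a dyadic interval. It remains to bound the visits in one block by $O(L^6T)$. The shallow ones contribute $O(n^{3/2})$ by Lemma 6(b).

*Speed of descent.* Write $h=h_{\epsilon j}$ and $k=x_j$. For $\epsilon=+$, on a descent,
$$(k+\lambda)h'=h+\mathcal Q+k\mathcal M\ge-d/4-kn\ge-2kn .$$
For $\epsilon=-$ we have $\lambda<k$ and $h'\ge-n$. In both cases
$$-h'\le v_0:=2n\min(1,2LA/\Lambda).$$

Given $v\le v_0$, call a deep visit *slow* if $-h'\le v$ on its descent, and *fast* otherwise. A slow descent has length at least $d/(4v)$. The values of $\lambda$ excluded in Lemma 9 occupy length at most $n^{-2}$ in the visits of each symbol. Integrating that lemma therefore gives

$$
\mathbb E\,\#\{\text{slow visits}\}\lesssim1+\frac{v\Lambda}{d}\,L^3\Big(1+\frac{\sqrt n}d\Big). \tag{9}
$$

If $\Lambda\le\sqrt A$ or $A\le n$, take $v=v_0$. There are then no fast visits. Since $v_0\Lambda\le4nL\min(\Lambda,A)$, the bound (9) is $O(L^6n^{3/2})$.

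Now let $\Lambda>\sqrt A$ and $A>n$, so that $d\ge2$. Take $v=\min(v_0,T\sqrt A/\Lambda)$. Then (9) is $O(L^5T)$. Fast visits can exist only if $v<v_0$, and in that case

$$
T\le4nL\sqrt A . \tag{10}
$$

*Fast visits.* Just after a visit $h'$ is positive, so the upward jumps of $h'$ within a fast visit sum to more than $v$. We bound these jumps by Lemma 3.

For $\epsilon=+$, the crossing with $\ell_{-i}$ satisfies $x_i=(k+\lambda)u_i/u_j+\lambda$. Its jump is at most $x_i/\Lambda$. By (10), the number of fast visits is at most
$$\frac{n|\mathbf x|}{v\Lambda}\le\frac{4nN}{T\sqrt A}\lesssim\frac{Ln^2N}{T^2}\le LT .$$

For $\epsilon=-$, visits occur only if $\Lambda\le3A$. Put $\rho=\min(T\sqrt A/n,\,A/4)$, which is at least $T\sqrt A/(16nL)$ by (10). By Lemma 10, the visits inside the intervals $(x_j-\rho,x_j)$ contribute $O(nL+n^{3/2}+T)$. At most $n$ visits contain their point $x_j-\rho$.

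In every other visit, the crossing with $\ell_{+i}$ has jump at most $(x_j+x_i)/(x_j-\lambda)\le(x_j+x_i)/\rho$. The number of such fast visits is at most
$$\frac{2n|\mathbf x|}{\rho v}\lesssim\frac{nN\sqrt A}{\rho T}\lesssim\frac{Ln^2N}{T^2}\le LT . \qquad ∎$$

## 7 Priors and Sources with Long Paths

In the constructions we allow unnormalized priors with zero entries. The *bundle* is a set $\mathcal J$ of symbols with $u_j=1$. Let $g_j(\nu)$ be the value of $G$ on $\ell_{+j}$.

**Lemma 12.** *Fix finitely many test values $0<\nu_0<\nu_1<\cdots$. Let $Z$ count the pairs $(j,t)$ in which $j\in\mathcal J$ is observed and $g_j(\nu_{t-1})g_j(\nu_t)<0$. Then $\mathcal K(n,N)\ge\mathbb EZ-|\mathcal J|$.*

*Proof.* Strict inequalities survive small changes of the prior. By Fatou's lemma, it suffices to prove $\kappa\ge Z-|\mathcal J|$ for a generic positive prior.

Each counted pair gives a value in $(\nu_{t-1},\nu_t)$ at which the path is on $\ell_{+j}$, with $j\in I_+$ on exactly one side. Once $I_0$ is empty, the same $c$ solves $H=0$ for all smaller $\lambda$ and the partition stops changing. Discarding at most one value for each $j$, we may assume $I_0\neq\emptyset$.

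Suppose that a second line $\ell_{\epsilon i}$ passes through the same point. Then the matrix with rows $(u_j,x_j,1)$, $(u_i,x_i,\epsilon)$ and $(\mathcal U,\mathcal Q,-\mathcal M)$ is singular. As $\mathcal U$ is a nonempty sum of other priors, its cofactor $\epsilon x_j-x_i$ vanishes. This forces $\epsilon=+$ and $x_i=x_j$, and hence $u_i=u_j$, which is impossible.

So only $j$ moves. The slope of $\mu(\nu)$ switches between $\mathcal Q/\mathcal U$ and $(\mathcal Q+x_j)/(\mathcal U+u_j)$, which differ by genericity. This is a change point of $p_i=cu_i/|\mathbf x|$ for $i\in I_0$, and no other symbol shares it. ∎

**Theorem 13.** *$\mathcal K(n,N)\gtrsim\Phi(n,N)$.*

*Proof.* A nonempty sample with $\mathbf q\ne\mathbf u$ has $\kappa\ge1$, so we may assume that $n_*$ is large. Symbols not mentioned below have prior $0$ and mean $0$.

**Small counts.** We show that $\mathcal K\gtrsim n_*^{3/2}$. Put
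$$m=\lfloor n_*/6\rfloor,\qquad b=\lceil100\sqrt m\rceil,\qquad K=\lfloor m/(4b)\rfloor,\qquad R=5m .$$
Use the following symbols.

- The bundle has $m$ symbols of mean $3$.
- For $r=1,\dots,2K$, group $r$ has mean $3$ and prior $\frac12(1+\sigma_rR^{-r})$. For odd $r$ it has $3b$ symbols and $\sigma_r=1$. For even $r$ it has $b$ symbols and $\sigma_r=-1$.
- At most $2m$ *offset* symbols have prior $1$ and mean $0$.
- One symbol of prior $0$ carries the rest of the total mean $N$.

Take $\nu_t=4R^t$ for $0\le t\le2K$. Fix $j\in\mathcal J$ and condition on $x_j=2$, so that $\mu=1+2\nu$. Another bundle symbol contributes $1$ to $g_j(\nu_t)$ if its count is at most $2$, and $-1$ otherwise.

A symbol in group $r$ has $\phi_i=u_i+\nu(1+\sigma_rR^{-r}-x_i)$. It contributes $1$ if $x_i=0$ and $-1$ if $x_i\ge2$. If $x_i=1$, it contributes $\sigma_r$ when $r\le t$, and a number within $1/m$ of $\frac12$ when $r>t$.

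Up to an error of at most $2$, the conditional mean of $g_j(\nu_t)$ therefore alternates between two numbers that differ by $\frac32b\cdot3e^{-3}>22\sqrt m$. Every bundle or group symbol other than $j$ has a negative mean contribution. Without offsets, the midpoint of the two numbers thus lies in $[-2m,1]$. Each offset adds $1$, so we can place the midpoint in $[-1,1]$.

The conditional means now alternate in sign and have absolute value at least $8\sqrt m$. The variances are at most $2m+1$. By Chebyshev's inequality, each consecutive pair of test values shows a sign change with probability at least $\frac12$. Hence $\mathbb EZ\ge mK\,P_j(2)\gtrsim m^{3/2}$.

**Large counts.** Let $N\ge n$. Fix a large constant $C_0$ and then a small constant $c_0$, and put
$$K=\big\lfloor c_0\min\big(n,(N/n)^{1/3}\big)\big\rfloor .$$
We show that $\mathcal K\gtrsim n(K+1)$. The first construction covers $K\le2$, so let $K\ge3$. Let $m$ be the largest multiple of $K$ not exceeding $n/16$, and put
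$$A=C_0K^2,\qquad Y=25KA,\qquad t_r=1+\frac{r-1/2}{K}\quad(1\le r\le K).$$

| symbols | number | prior | mean |
|---|---|---|---|
| bundle | $m$ | $1$ | $A$ |
| ramp | $8m$ | $1/4$ | $0$ |
| step $r$, for each $r$ | $m/K$ | $\dfrac YA\cdot\dfrac{t_r}{1+t_r}$ | $Y$ |
| sink | $6m$ | $0$ | at least $Y$ |

The required total mean is at most $200C_0mK^3\le N$, and the sinks take the surplus. The test values are $\nu=t/A$ with $t=t_r\pm\frac1{4K}\in[1,2]$.

Put $\delta=1/(100K)$. Fix $j\in\mathcal J$ and assume $|x_j/A-1|\le\delta$, which fails with probability at most $10^4/C_0$. Then $\mu=1+tx_j/A$ is within $2\delta$ of $1+t$. A symbol of step $r$ with $|x_i/Y-1|\le\delta$ satisfies
$$\Big|\frac AY\,\phi_i-\frac{t_r-t}{1+t_r}\Big|\le4\delta .$$
Since $\frac1{12K}-4\delta\ge\frac AY$, it contributes $\operatorname{sign}(t_r-t)$. A sink with $x_i\ge(1-\delta)Y$ contributes $-1$. Each of these conditions fails with probability at most $1/(Y\delta^2)=400/(C_0K)$.

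A bundle symbol contributes $1$, up to an error of $2|x_i-x_j|/A$. A ramp symbol contributes $(1+t)/4$, up to an error of $|x_j-A|/(2A)$. Adding all contributions gives
$$
g_j(t/A)=2m(t-1)-\frac{2m}K\,\#\{r:t_r<t\}+\text{error}.
$$
On the assumed event, the expected absolute error is $\lesssim m/(K\sqrt{C_0})$. The main term equals $\mp m/(2K)$ at $t=t_r\pm\frac1{4K}$.

For large $C_0$, Markov's inequality shows that each sign is correct with probability at least $\frac34$. Hence $\mathbb EZ\ge m(2K-1)/2$, and Lemma 12 completes the proof. ∎

Theorems 8, 11 and 13, together with $\kappa\le6n^2$, prove (2).

## 8 Extensions

**Fixed sample sizes.** Each integer in $[N,N+\sqrt N]$ has Poisson probability $\gtrsim N^{-1/2}$. For every prior and source, the upper bounds therefore hold for samples of fixed size, on average over the sizes in this interval. We have not proved them for each individual size.

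**Tracking.** Between changes of the partition, the path moves inside an intersection of $2n$ half-planes. The structure of Overmars and van Leeuwen (1981) maintains this intersection and finds the exit point in $O(\log^2n)$ operations per change. Our proofs bound the number of these changes. For a generic prior, the path can thus be computed in $O((n+N^{3/2})\log^2n)$ expected operations. The expected cost is also $n^{3/2}$ up to logarithms for every $N\le n^{5/2}$.

**Remaining questions.** We have not optimized the power of the logarithm in (2), and we do not know whether it can be removed. The small-count construction uses priors whose entries agree to about $\sqrt{n_*}\log n_*$ bits. Priors of low precision may have shorter paths, and our results do not explain the linear growth reported for Zipf priors.

## Appendix A. Proof of Lemma 9

For $d=1$ the claim follows from Lemma 6(a), so let $d\ge2$. We group nearby lines into cells. If a cell is likely to hold many lines, then many of its symbols are also likely to be in $I_0$ there. These symbols make $H$ both steep and noisy.

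**Cells and helpers.** Consider the pairs $(j,k)\in\mathcal P$ with $k+\epsilon\lambda\ge n^{-2}$, and put $c_{jk}=(k+\epsilon\lambda)/u_j$. For $w\in2^{\mathbb Z}$ and an integer $m\ge0$, the *cell* $\mathcal C$ consists of the pairs with
$$w\le u_j<2w,\qquad md\le wc_{jk}<(m+1)d .$$
At most $|\mathcal P|\le n^4$ cells are nonempty. Define
$$\mathcal C^*=\{c_{jk}-\epsilon t/w:\ (j,k)\in\mathcal C,\ 0\le t\le16d\}.$$

A symbol $j$ occurs in $\mathcal C$ with at most $2d$ counts, which differ by less than $2d$. Choose one of them, $k_j$, and put $R_j=\{k_j+\epsilon t:3d<t\le4d\}$. Call $j$ a *helper* if $x_j\in R_j$. By (8),

$$
P_j(k)\asymp\mathbb P(x_j\in R_j)/d\qquad\text{if } k\in R_j \text{ or } (j,k)\in\mathcal C. \tag{11}
$$

For a helper $i$ and $c\in\mathcal C^*$ we have $\lambda-38d<\epsilon(cu_i-x_i)<\lambda-d$. As $\lambda\ge40d$, every helper is in $I_0$ throughout $\mathcal C^*$.

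Let $b$ be the expected number of helpers. If $b\ge L$, let $B$ be the power of two in $(b/8,b/4]$. Otherwise let $B=0$. By the Chernoff bounds, each of the following fails with probability at most $n^{-12}$:

- there are at least $B$ helpers other than a given symbol;
- there are at most $48(B+L)$ helpers.

**One symbol.** Fix $j$ occurring in $\mathcal C$. Assume that there are at least $B$ other helpers, and select the first $B$. Condition on which of the other symbols are helpers, and on all counts except those of $j$ and of the selected helpers. The selected counts remain independent. Let $\Sigma$ be their sum.

If $x_j=k$ and $(j,k)\in\mathcal C$, then $H(\lambda,c_{jk})=y_k-\Sigma$, where $y_k$ is fixed by the conditioning. Each selected helper has $u_i\ge u_j/2$, so $y_{k'}-y_k\ge(k'-k)B/2$ for $k'>k$. We claim that

$$
\sum_k\mathbb P(|y_k-\Sigma|\le d)\lesssim\gamma:=\frac{\sqrt n+dL}{B+L}. \tag{12}
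$$

For $B=0$ this holds because there are at most $2d$ terms. For $B>0$, each term is $\lesssim B^{-1/2}$, by (11) and (5) with $t=d/3$. By Hoeffding's inequality, a term is at most $2e^{-2L}$ unless $|y_k-\mathbb E\Sigma|\le d+d\sqrt{BL}$. At most $1+8d\sqrt{L/B}$ values of $k$ satisfy this condition. Since $L/8\le B\le n$, (12) follows.

**Localization.** Let $F_{\mathcal C}$ be the event that the equation
$$\epsilon H(\lambda,c)=-(B+8)d$$
has a unique solution $c$, and that this solution lies in $\mathcal C^*$.

Suppose that some term in (12) is nonzero, say the one for $k$. Then $|H(\lambda,c_{jk})|\le(B+7)d$ for all values of the selected counts and all $x_j\in R_j$. Indeed, the selected counts change $H$ by at most $Bd$, and $x_j$ changes it by at most $6d$.

Now move $c$ from $c_{jk}$ by $16d/w$ in the direction $-\epsilon$. There are at least $B+1$ helpers, so $\epsilon H$ decreases strictly, by at least $16(B+1)d$ in total. It passes through $-(B+8)d$, and so $F_{\mathcal C}$ holds.

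The count $x_j$ is independent of the conditioning. Thus (11) and (12) give
$$
\mathbb P\big((j,x_j)\in\mathcal C,\ j\text{ is close}\big)\lesssim\frac\gamma d\,\mathbb P\big(j\text{ is a helper},\,F_{\mathcal C}\big)+n^{-12}.
$$
Sum over $j$ and use the upper bound on the number of helpers. The expected number of close symbols in $\mathcal C$ is
$$\lesssim(L+\sqrt n/d)\,\mathbb P(F_{\mathcal C})+n^{-10}.$$

**Summing over cells.** There are $O(L)$ values of $B$, and each singles out at most one solution $c$. The condition $c\in\mathcal C^*$ forces $n^{-2}/2\le wc\lesssim n^4$. For $\epsilon=+$ the lower bound holds because $wc\ge\lambda/2-16d$, and for $\epsilon=-$ because $c\ge c_{jk}$. The condition also forces $|wc/d-m|\le17$.

A given $c$ therefore lies in $\mathcal C^*$ for only $O(L)$ cells. Hence $\sum_{\mathcal C}\mathbb P(F_{\mathcal C})\lesssim L^2$, which proves the lemma. ∎
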